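# The dynamic threshold of quantum adiabatic optimization for positive 1-in-K SAT at large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the dynamic threshold $\gamma_d$ of the quantum adiabatic algorithm on random positive 1-in-$K$ SAT with $N$ variables and $\gamma N$ clauses, for large fixed $K$. The driver is a uniform transverse field and the cost is the number of violated clauses. Up to a factor $1+O(1/K)$, the threshold equals the percolation point $\gamma_p=1/[K(K-1)]$. Below $\gamma_p$ the gap is at least inverse polynomial away from the end of the evolution, and a solution is found in time $N^{O(\ln\ln N)}$. For $(1+C/K)\gamma_p\le\gamma\le1$, with $C$ an absolute constant, there is a first-order quantum phase transition with an exponentially small gap. For $8(1+C/K)\gamma_p\le\gamma\le1$, every monotone schedule needs exponential time to find any solution. A classical polynomial-time algorithm succeeds up to $\gamma=(1-o(1))\ln K/K$. The proofs use neither an annealing approximation nor a universality ansatz.

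## I. INTRODUCTION

How well quantum adiabatic evolution performs on typical instances of combinatorial problems has been debated since the algorithm was introduced. The quantum adiabatic algorithm (QAA) was first tested on random Exact Cover [1]. This is the case $K=3$ of positive 1-in-$K$ SAT, where a clause requires exactly one of its $K$ bits to equal 1.

Smelyanskiy, Knysh and Morris [2] proposed to measure the performance of QAA by a *dynamic threshold* $\gamma_d$. This is the clause-to-variable ratio at which the ground state begins to jump between two macroscopic states, so that the gap becomes exponentially small. Using a universality ansatz and an annealing approximation, they predicted that $\gamma_d$ lies below the satisfiability threshold $\gamma_c$ once $K$ is large enough. For positive 1-in-$K$ SAT with $4\le K\le10$, their estimates of $\gamma_d$ exceed three quarters of their upper bounds on $\gamma_c$.

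Further evidence for small gaps in Exact Cover came from quantum Monte Carlo simulations [3] and from perturbation theory [4]. Related models were studied numerically and by the cavity method [5–7]. Rigorous exponential bounds are known for specially designed or unstructured cost functions [8, 9] and for the random energy model [10]. We know of no earlier proof of the transition predicted in [2] for 1-in-$K$ SAT, and of no rigorous determination of its threshold.

Here we prove that the transition exists for all sufficiently large $K$, and we bound its threshold from both sides:
$$
\frac1{K(K-1)}\ \le\ \gamma_d\ \le\ \frac{1+C/K}{K(K-1)} .\tag{1}
$$
The exponentially small gap thus appears almost as soon as the hypergraph of clauses has a giant component. In particular $\gamma_d/\gamma_c=O(1/(K\ln K))$, in contrast to the estimates of [2] for small $K$.

A small gap does not by itself prevent the algorithm from reaching one of the many solutions through excited states. We exclude this as well, for all monotone schedules, once the density exceeds eight times the right side of (1).

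The mechanism is geometric. To satisfy a clause, its $K$ spins must turn away from the transverse field, and a spin shared by several satisfied clauses pays this cost only once. Sets of clauses with many cycles are therefore cheaper, per clause, than trees. Such sets exist above percolation, but they are all macroscopic, so an extensive barrier separates them from the initial state. The main step of the proof is an operator inequality that captures this saving with an error of order $1/K$ per satisfied clause.

Several of our tools have precedents. Sharing a variable fractionally among clauses parallels the load-balancing description of densest subgraphs [11, 12]. Decay under a barrier is proved by the exponential weight method [13], and extensive barriers were used to localize many-body states in [14]. Monotonicity of the mean energy under monotone schedules was observed in [15]. We extend it to exponential tails by a commutator expansion of the kind used in [16].

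Section II defines the model and states the results. Section III collects facts about the random hypergraph, and Section IV bounds the effective potential from both sides. The phase transition is derived in Section V and the time evolution is treated in Section VI. Section VII covers densities below percolation, and Section VIII lists what remains open. Appendix A contains the commutator estimate and Appendix B the classical algorithm.

## II. THE ALGORITHM AND THE MODEL

An instance consists of $M=\lfloor\gamma N\rfloor$ independent clauses, each a uniformly random $K$-subset of $\{1,\dots,N\}$. Let $\Pi_a$ project onto the assignments that satisfy clause $a$, and let $X_i$ be the Pauli matrix $\sigma_x$ on qubit $i$. As in [2],
$$
\mathcal H(\tau)=-(1-\tau)\sum_iX_i+\tau\mathcal H_P,\qquad \mathcal H_P=\sum_a(1-\Pi_a).
$$

A *schedule* of duration $T$ is a nondecreasing Lipschitz function $\tau(t)$ with $\tau(0)=0$ and $\tau(T)=1$. It may depend on the instance, and its Lipschitz constant is unrestricted. The state obeys $i\dot\Psi=\mathcal H(\tau(t))\Psi$ with $\Psi(0)=|+\rangle^{\otimes N}$. At time $T$ it is measured in the computational basis.

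For $\tau<1$ the ground state is unique, by the Perron–Frobenius theorem. Let $\Delta(\tau)$ be the gap above it and $m(\tau)=N^{-1}\sum_i\langle X_i\rangle$ its transverse magnetization. "With high probability" (w.h.p.) refers to the instance, as $N\to\infty$ with $K$ and $\gamma$ fixed.

We define $\gamma_d$ as the infimum of the densities for which there are $\tau_1<1$ and $c>0$ with $\min_{\tau\le\tau_1}\Delta(\tau)\le e^{-cN}$ w.h.p. The endpoint is excluded because the gap closes there whenever there are two solutions. Put $\gamma_p=1/[K(K-1)]$.

For a set $S$ of clauses, let $V(S)$ be the set of their variables and $d_S(i)$ the number of them containing $i$. Define
$$
\omega(S)=K|S|-|V(S)|=\sum_i\big(d_S(i)-1\big)_+,\qquad \rho_*=\max_{S\ne\emptyset}\frac{\omega(S)}{|S|}.
$$

**Theorem 1.** *Let $K\ge3$ and $0<\gamma<\gamma_p$. There is $D=D(K,\gamma)$ such that w.h.p.:*

*(a) $\Delta(\tau)\ge[(1-\tau)/e]^{D\ln N}$ for all $\tau<1$;*

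*(b) for every $T\ge N^{D\ln\ln N}$, the linear schedule returns a solution with probability at least $1-1/N$.*

In the next three statements, $C=20000$ and $K_0$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $K\ge K_0$ and $(1+C/K)\gamma_p\le\gamma\le1$. There are $c>0$ and $\tau_1<1$, depending only on $K$ and $\gamma$, such that w.h.p. the following hold for some $\tau_*\in(0,\tau_1)$.*

*(a) $\Delta(\tau_*)\le e^{-cN}$.*

*(b) $m(\tau)-m(\tau')\ge c$ whenever $0\le\tau\le\tau_*-e^{-cN}$ and $\tau_*+e^{-cN}\le\tau'<1$.*

*(c) If also $\gamma\le1/(150K)$, then*
$$
\Big|\frac{\tau_*}{1-\tau_*}-(K-3-\rho_*)\Big|\le\frac{500\rho_*}{K}.
$$

*(d) For every schedule, at any time when $\tau(t)=\tau_1$, the energy is within $cN$ of the ground energy with probability at most $(1+T)e^{-cN}$.*

Theorems 1(a) and 2(a) give (1).

**Theorem 3.** *Let $K\ge K_0$ and $8(1+C/K)\gamma_p\le\gamma\le1$. There is $c=c(K,\gamma)>0$ such that w.h.p. the following holds for every schedule. With probability at least $1-(1+T)e^{-cN}$, the output violates at least $cN$ clauses and satisfies at most $3N/K$ clauses.*

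Repeating short runs therefore also takes exponential total time.

**Proposition 4.** *Let $K\ge K_0$ and $K^{-2}\le\gamma\le(\ln K-\ln\ln K-3)/K$. W.h.p. the instance is satisfiable, and a classical polynomial-time algorithm finds a solution.*

At the top of this range, QAA run for subexponential time satisfies only a fraction $O(1/\ln K)$ of the clauses.

The restriction $\gamma\le1$ omits no satisfiable density. For large $K$ and $N$, a fixed assignment satisfies a random clause with probability at most $0.4$. Thus at $\gamma\ge1$ the expected number of solutions is at most $0.8^N$.

In Sections IV–VI and Appendix B we assume $K\ge K_0$ and take $N$ large. The letter $c$ denotes positive constants that do not depend on $N$ or on the schedule and may decrease from line to line.

## III. STRUCTURE OF THE RANDOM HYPERGRAPH

We use the standard local limit of the variable–clause incidence graph (see, e.g., [17]). It is the Galton–Watson tree in which a variable has Poisson$(K\gamma)$ child clauses and a clause has $K-1$ child variables, or $K$ if it is the root. The average, over variables or over clauses, of a bounded function of a fixed-radius neighborhood converges in probability to its mean on this tree. By truncation, the same holds for functions with uniformly bounded second moments.

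Call a clause *enclosed* if it has no variable of degree one. Let $N'$ be the number of variables that occur in some clause. Then, in probability,
$$
\frac{N'}N\to1-e^{-K\gamma},\qquad \frac{\#\{\text{enclosed clauses}\}}N\to\gamma\,(1-e^{-K\gamma})^K.\tag{2}
$$
Let $z(S)$ count the clauses of $S$ all of whose variables have $d_S(i)\ge2$. Such clauses are enclosed. Hence, if $K\gamma\le1/2$, then w.h.p.
$$
z(S)\le2^{-K}N\quad\text{for all }S.\tag{3}
$$

### A. Small sets of clauses

**Lemma 1.** *Let $K\ge3$, $K^{-2}\le\gamma\le1$ and $0<\varepsilon\le1$. W.h.p.:*

*(i) no two clauses share three variables;*

*(ii) $\omega(S)\le(1+\varepsilon)|S|$ whenever $|S|\le K^{-2}(50K^2\gamma)^{-1/\varepsilon}N$;*

*(iii) $\rho_*\le\max(3,e^2K^2\gamma)$.*

*Proof.* The expected number of pairs violating (i) is $O(1/N)$.

Fix a set $S$ of $s$ clauses and reveal their $Ks$ entries one at a time. Each entry repeats an earlier variable with conditional probability at most $Ks/N$, and $\omega(S)$ is the number of repeats. Let $\rho\ge1$ and $t=\lceil\rho s\rceil$, and suppose that $q=eK^2s/(\rho N)\le1$. Then
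$$
\Pr[\omega(S)\ge\rho s]\le\binom{Ks}{t}\Big(\frac{Ks}N\Big)^t\le q^{\rho s}.
$$
The expected number of such sets of size $s$ is therefore at most $[(eM/s)\,q^\rho]^s$.

For $\rho=1+\varepsilon$ and $s$ in the range of (ii), the bracket is at most $e^3K^2\gamma(K^2s/N)^\varepsilon\le1/2$. For $\rho=\max(3,e^2K^2\gamma)$ and $s\le M$, we have $q\le s/(eM)$, so the bracket is at most $(s/eM)^2\le1/2$. In both cases it tends to zero for each fixed $s$. The sum over $s$ tends to zero by dominated convergence. ∎

### B. A dense set above percolation

**Lemma 2.** *Let $K\ge20$, $0<u\le1$ and $\gamma\ge(1+u)\gamma_p$. W.h.p. there is a nonempty set $S$ with $\omega(S)\ge(1+u/7)|S|$ and $z(S)\le2^{-K}N$.*

*Proof.* Keep only the first $\lfloor\gamma_0N\rfloor$ clauses, where
$$
\gamma_0=\gamma_p\,\frac u{1-e^{-u}}\le(1+u)\gamma_p .
$$
Then (3) applies to the retained instance. Put $\nu=u/(K-1)$. In the limiting tree, a variable has infinitely many descendants with probability $x=1-e^{-\nu}$, since this is the positive solution of
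$$
1-x=\exp\big(-K\gamma_0[1-(1-x)^{K-1}]\big).
$$
Let $S^{(r)}$ consist of the clauses that start two non-backtracking walks of length $r$, with different first steps, in the incidence graph. This is a local condition.

In the tree rooted at a variable, let $Z$ count the child clauses with infinitely many descendants. It is Poisson with mean $K\gamma_0(1-e^{-u})=\nu$. If $Z\ge2$, all these clauses lie in $S^{(r)}$. Hence, for every $r$,
$$
\lim_{N\to\infty}\frac{\omega(S^{(r)})}N\ge\mathbb E(Z-1)_+=\nu-1+e^{-\nu}\ge\frac{\nu^2}2\Big(1-\frac\nu3\Big).
$$
Rooting the tree at a clause gives
$$
\begin{aligned}
\lim_{r\to\infty}\lim_{N\to\infty}\frac{|S^{(r)}|}N&=\gamma_0\Pr[\mathrm{Bin}(K,x)\ge2]\\
&=\gamma_0K(K-1)\int_0^\nu(1-e^{-v})e^{-(K-1)v}\,dv\\
&\le\nu^2\,\frac{e^u-1-u}{u(e^u-1)}\le\frac{\nu^2}{2+u/3}.
\end{aligned}
$$
The first inequality uses $1-e^{-v}\le v$. The second follows by comparing the Taylor coefficients of $u(e^u-1)$ and $(2+u/3)(e^u-1-u)$.

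For $K\ge20$ we have $(1-\nu/3)(1+u/6)>1+u/7$. So $S=S^{(r)}$ works for a sufficiently large fixed $r$. ∎

## IV. LANDSCAPES AND THE EFFECTIVE POTENTIAL

Introduce
$$
g=\frac{\tau}{1-\tau},\qquad W=\sum_i\frac{1-X_i}2,\qquad \mathcal P=\sum_a\Pi_a,\qquad G(g)=2W-g\mathcal P .
$$
Then $\mathcal H(\tau)=(1-\tau)[G(g)+gM-N]$. The smallest eigenvalue $E(g)$ of $G(g)$ is nonincreasing in $g$, and $E(0)=0$.

Label the joint eigenvectors of the $X_i$ by the set $R=\{i:X_i=-1\}$, so that $W=|R|$. We identify functions of $R$ with operators diagonal in this basis. Inequalities on a subspace are meant as inequalities of quadratic forms. Our landscapes are the sets of clauses
$$
S_j=\{a:\ |a\cap R|\ge j\}.
$$

The two bounds in this section make precise the statement that satisfying a set $S$ has energy about $|V(S)|-(g+3)|S|$. They are expressed through
$$
g_-(\rho)=K-3-\Big(1+\frac{500}K\Big)\rho,\qquad g_+(\rho)=K-3-\Big(1-\frac{22}K\Big)\rho,\qquad \zeta=K^4e^{-K/8}.
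$$

### A. A single clause

On $k$ qubits, let $|w\rangle$ be the normalized uniform superposition of the strings of weight one, and let $B_0=\sum_iX_i$. Since $B_0|0\cdots0\rangle=\sqrt k\,|w\rangle$, the fourth and sixth moments of a sum of $k$ random signs give
$$
\langle w|B_0^2|w\rangle=3k-2,\qquad\langle w|B_0^4|w\rangle\le15k^2.\tag{4}
$$

**Lemma 3.** *Consider the $K$ qubits of a clause with projector $\Pi$. Let $B=\sum_i\theta_iX_i$ with $0\le\theta_i\le1$. Let $Q$ project onto the states in which at least $j$ of the $X_i$ equal $-1$, where $K/5\le j\le K/4$. For $0.9K\le g\le K$,*
$$
g\Pi\le Q(\hat g-B)+\zeta,\qquad\text{where }\ \hat g=g+\frac{3K}g+\frac{188}K .
$$

*Proof.* Call the right side $\Lambda$. The operators $Q$ and $B$ commute. On the range of $Q$ we have $B\le K-j$, so $B/\hat g\le8/9$ there. Thus $\Lambda>0$, and the claim is equivalent to $g\|\Pi\Lambda^{-1}\Pi\|\le1$.

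The polynomial $f(y)=1+y+y^2+y^3+9y^4$ is positive on the real line and is at least $1/(1-y)$ for $y\le8/9$. Therefore
$$
\Lambda^{-1}\le\frac{1-Q}\zeta+\frac{f(B/\hat g)}{\hat g}.
$$

The projector $\Pi$ has rank $K$, and in a computational basis state the $X_i$ are independent uniform signs. By Hoeffding's inequality,
$$
\|\Pi(1-Q)\Pi\|\le\operatorname{tr}\Pi(1-Q)\le Ke^{-K/8}.
$$

Odd powers of $B$ change the parity of the Hamming weight, so $\Pi B\Pi=\Pi B^3\Pi=0$. The matrices $\Pi B^2\Pi$ and $\Pi B^4\Pi$ have nonnegative entries that increase with the $\theta_i$. When all $\theta_i=1$, their row sums are given by (4). Their norms are thus at most $3K$ and $15K^2$.

Using $135K^2/g^3\le186/K$ and $\hat g\le2K$, we obtain
$$
g\|\Pi\Lambda^{-1}\Pi\|\le\frac1{K^2}+\frac1{\hat g}\Big(g+\frac{3K}g+\frac{186}K\Big)=\frac1{K^2}+1-\frac2{K\hat g}\le1.\qquad∎
$$

### B. Lower bound

**Lemma 4.** *Suppose that no two clauses share three variables. Let $1\le\rho\le K/20$, and let $s$ be a positive integer such that $\omega(S)\le\rho|S|$ whenever $|S|\le s$. Then, for $0\le g\le g_-(\rho)$,*
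$$
G(g)\ge\frac W{K^2}-\zeta M\qquad\text{on the subspace }W\le s .
$$

*Proof.* Put $g_0=K-3-(1+205/K)\rho$. Then $g_0\ge0.9K$ and $K-g_0\le5\rho$. Hence $3K/g_0\le3+17\rho/K$, and so $\hat g_0\le K-\rho$.

*Step 1: sharing the field among clauses.* Fix an integer $j\in[K/5,K/4]$. For $i\in a$, define
$$
\theta_{a,i}=\Big(1+\#\big\{a'\ne a:\ i\in a',\ |(a'\setminus a)\cap R|\ge j-2\big\}\Big)^{-1}.
$$
These weights depend only on $R\setminus a$, which $\Pi_a$ preserves. We may therefore apply Lemma 3 to clause $a$ separately for each value of $R\setminus a$. Summing over $a$ gives
$$
g_0\mathcal P\le\zeta M+\hat g_0|S_j|-\sum_{a\in S_j}\sum_{i\in a}\theta_{a,i}+2\sum_{a\in S_j}\sum_{i\in a\cap R}\theta_{a,i}.\tag{5}
$$

Let $a\in S_j$. Every other clause of $S_j$ containing $i$ is counted in $\theta_{a,i}$, because $|a\cap a'|\le2$. Every clause that is counted lies in $S_{j-2}$. Thus
$$
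\frac1{d_{S_{j-2}}(i)}\le\theta_{a,i}\le\frac1{d_{S_j}(i)} .
$$
By the upper bound, the last double sum in (5) is at most $|R|=W$. By the lower bound,
$$
\sum_{a\in S_j}\sum_{i\in a}(1-\theta_{a,i})\le\sum_{a\in S_{j-2}}\sum_{i\in a}\Big(1-\frac1{d_{S_{j-2}}(i)}\Big)=\omega(S_{j-2}).
$$
So (5) yields, on the whole Hilbert space,
$$
G(g_0)\ge\rho|S_j|-\omega(S_{j-2})-\zeta M.\tag{6}
$$

*Step 2: the landscapes are small.* Let $|R|\le s$ and $j_0=\lceil K/5\rceil-2$. If $S\subseteq S_{j_0}$ and $|S|\le s$, then
$$
j_0|S|\le\sum_{i\in R}d_S(i)\le|R|+\omega(S)\le|R|+\rho|S|.
$$
Since $j_0-\rho\ge K/8$, this gives $|S|\le8|R|/K<s$. Hence $S_{j_0}$ has no subset of size $s$, and $|S_{j_0}|\le8W/K$. In particular, $\omega(S_{j-2})\le\rho|S_{j-2}|$ in (6).

*Step 3: averaging over $j$.* The interval $[K/5,K/4]$ contains at least $K/25$ integers. The sum of $|S_{j-2}|-|S_j|$ over them telescopes and is at most $2|S_{j_0}|$. Averaging (6) gives
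$$
G(g_0)\ge-\frac{400\rho}{K^2}\,W-\zeta M\qquad\text{on }W\le s.
$$
Finally, $G(g)=2(1-g/g_0)W+(g/g_0)G(g_0)$. For $0\le g\le g_-(\rho)$ we have $1-g/g_0\ge295\rho/K^2$, and the lemma follows. ∎

### C. Variational upper bound

**Lemma 5.** *Let $1\le\rho\le K/20$ and $\omega(S)\ge\rho|S|$. For all $g\ge g_+(\rho)$,*
$$
E(g)\le-\frac{|S|}K+Kz(S).
$$

*Proof.* By monotonicity we may take $g=g_+(\rho)$, which lies in $[0.9K,K]$. We use a product trial state.

Variables outside $V(S)$ are put in $|+\rangle$, and variables with $d_S(i)\ge2$ in $|0\rangle$. Each $a\in S$ has some number $k_a$ of remaining variables. If $k_a\ge1$, put them in the normalized state proportional to $(1+B_0/g)|w\rangle$, with $B_0$ and $|w\rangle$ as in (4).

Write $v=3k_a-2$. By (4) and parity,
$$
\langle g\Pi_a+B_0\rangle=\frac{g+2v/g}{1+v/g^2}\ge g+\frac vg-\frac{v^2}{g^3}\ge g+3-\frac{15}K-\frac{3(K-k_a)}K .
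$$
If $k_a=0$, the expectation is zero while the last expression is at most $K$.

Clauses outside $S$ can only lower the energy, and $\sum_{a\in S}(K-k_a)\le2\omega(S)$. Therefore
$$
\begin{aligned}
E(g)&\le|V(S)|-\Big(g+3-\frac{15}K\Big)|S|+\frac6K\,\omega(S)+Kz(S)\\
&=\Big(\rho-\frac{22\rho}K+\frac{15}K\Big)|S|-\Big(1-\frac6K\Big)\omega(S)+Kz(S).
\end{aligned}
$$
The claim follows from $\omega(S)\ge\rho|S|$ and $\rho\ge1$. ∎

## V. GLOBAL BIFURCATION

### A. The barrier

Assume the hypotheses of Theorem 2, and set
$$
\varepsilon=\frac{200}K\ln(50K^2\gamma),\quad\delta=e^{-K/16},\quad b=\frac\delta{K^3},\quad g_1=g_-(1+\varepsilon),\quad\tau_1=\frac{g_1}{1+g_1}.
$$
Then $782/K\le\varepsilon\le1/14$ and $\zeta=K^4\delta^2\le b/2$.

If $K^2\gamma\le20$, then $14\varepsilon\le C/K$. Otherwise $\gamma\ge16\gamma_p$. In either case,
$$
\gamma\ge(1+14\varepsilon)\gamma_p\ \text{ in Theorem 2},\qquad\gamma\ge8(1+14\varepsilon)\gamma_p\ \text{ in Theorem 3}.\tag{7}
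$$

Since $\delta\le K^{-2}e^{-K/200}$, Lemma 1 shows that w.h.p. $\omega(S)\le(1+\varepsilon)|S|$ whenever $|S|\le\delta N$. Lemma 4 then gives, for all $0\le g\le g_1$,
$$
G(g)\ge-\frac{bN}2\ \text{ on }W\le\delta N,\qquad G(g)\ge2bN\ \text{ on }\frac{\delta N}8\le W\le\delta N.\tag{8}
$$

Lemma 2 with $u=14\varepsilon$ provides a nonempty set with $\omega(S)\ge(1+2\varepsilon)|S|$. This set must have more than $\delta N$ clauses. Also $g_+(1+2\varepsilon)\le g_1$, because $K\varepsilon\ge522+544\varepsilon$. By Lemma 5,
$$
E(g_1)\le-\frac{\delta N}K+K2^{-K}N\le-2bN.\tag{9}
$$
Thus at $g_1$ the barrier is still present, but the lowest energy is attained on its far side.

### B. Decay under the barrier

We write $\mathbf 1[\,\cdot\,]$ for spectral projectors.

**Lemma 6.** *Fix $\alpha,\beta>0$. Let $0\le g\le K$, let $I$ be a proper subset of $\{0,\dots,N\}$, and suppose that $G=G(g)\ge\lambda+\beta N$ on the subspace $W\in I$. Let $I'$ consist of the points of $I$ at distance at least $\alpha N$ from $\{0,\dots,N\}\setminus I$. Then, with $c=c(K,\alpha,\beta)>0$,*
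$$
\big\|\mathbf 1[W\in I']\,\mathbf 1[G\le\lambda]\big\|\le e^{-cN}.
$$

*Proof.* Let $\ell(n)$ be the distance from $n$ to $\{0,\dots,N\}\setminus I$, and put $F=\exp[\theta(\ell(W)-K)_+]$.

Write $\mathcal P=\sum_{|k|\le K}\mathcal P_k$, where $\mathcal P_k$ changes $W$ by $k$. Each $\mathcal P_k$ is a Fourier coefficient of $e^{iyW}\mathcal Pe^{-iyW}$, so $\|\mathcal P_k\|\le M\le N$. For a sufficiently small constant $\theta>0$,
$$
\|FGF^{-1}-G\|\le K(2K+1)(e^{\theta K}-1)N\le\beta N/2 .
$$

Let $P=\mathbf 1[W\in I]$, $Q=\mathbf 1[G\le\lambda]$ and $Y=FPQ$. Since $F=1$ on the range of $PG(1-P)$,
$$
YG=P(FGF^{-1})Y+PG(1-P)Q.
$$
Suppose $\sigma=\|Y\|>0$. Choose unit vectors $\xi,\chi$ with $Y\chi=\sigma\xi$ and $Y^\dagger\xi=\sigma\chi$. Then $P\xi=\xi$ and $Q\chi=\chi$. Taking the real part of the matrix element of the last identity between $\xi$ and $\chi$ gives
$$
\sigma\lambda\ge\sigma\Big(\lambda+\frac{\beta N}2\Big)-KN .
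$$
Hence $\|Y\|\le2K/\beta$. The lemma follows because $F\ge e^{\theta(\alpha N-K)}$ on $W\in I'$. ∎

Define
$$
P_-=\mathbf 1[W\le\delta N/2],\qquad P_+=1-P_-,\qquad P_0=\mathbf 1[\delta N/4\le W\le3\delta N/4].
$$
By (8) and Lemma 6, uniformly in $0\le g\le g_1$,
$$
\big\|P_0\,\mathbf 1[G(g)\le bN]\big\|\le e^{-cN},\tag{10}
$$
$$
\big\|P_-\,\mathbf 1[G(g)\le-bN]\big\|\le e^{-cN}.\tag{11}
$$
Since $\mathcal P$ changes $W$ by at most $K$, we also have
$$
[\mathcal P,P_\pm]=P_0[\mathcal P,P_\pm]P_0,\qquad\|[\mathcal P,P_\pm]\|\le2N.\tag{12}
$$

### C. Gap and magnetization

*Proof of Theorem 2(a).* Let $\phi_g$ be the normalized ground state of $G(g)$, and put $p(g)=\|P_-\phi_g\|^2$. This function is continuous and $p(0)=1$. By (9) and (11), $p(g_1)\le e^{-cN}$. Choose $g_*\in(0,g_1)$ with $p(g_*)=1/2$, and set $\tau_*=g_*/(1+g_*)$.

The vectors $\phi_\pm=\sqrt2\,P_\pm\phi_{g_*}$ are orthonormal. Since $E(g_*)\le0$, equations (10) and (12) give
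$$
\big\|\big(G(g_*)-E(g_*)\big)\phi_\pm\big\|=\sqrt2\,g_*\big\|[\mathcal P,P_\pm]\phi_{g_*}\big\|\le e^{-cN}.\tag{13}
$$
By the min–max principle, the gap of $G(g_*)$ is at most $2e^{-cN}$. ∎

*Proof of Theorem 2(b).* Let $w(g)$ and $w_\pm$ be the means of $W$ in $\phi_g$ and $\phi_\pm$. By (10),
$$
w_-\le\delta N/4+o(1),\qquad w_+\ge3\delta N/4-o(1).
$$
The vector $\phi_g$ minimizes the expectation of $g_*G(g)=gG(g_*)+2(g_*-g)W$. Comparing it with $\phi_\pm$ and using (13) gives
$$
2(g_*-g)\big(w(g)-w_\pm\big)\le g\,e^{-cN}.
$$
Hence $w(g)\le w_-+o(1)$ for $g\le g_*-e^{-cN/2}$, and $w(g)\ge w_+-o(1)$ for $g\ge g_*+e^{-cN/2}$, uniformly in $g$. Since $m=1-2w/N$ and $|g-g_*|\ge|\tau-\tau_*|$, the magnetization drops by at least $\delta-o(1)$ across an exponentially narrow interval of $\tau$. ∎

*Proof of Theorem 2(c).* Lemmas 1(iii) and 2 give $1+2\varepsilon\le\rho_*\le K/20$.

For $g\le g_-(\rho_*)$, apply Lemma 4 with $\rho=\rho_*$ and $s=N$. Together with $E(g)\le0$, it gives $w(g)\le K^2\zeta N$. By Markov's inequality, $1-p(g)\le2K^2\zeta/\delta<1/2$.

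A set attaining $\rho_*$ has more than $\delta N$ clauses and obeys (3). For $g_+(\rho_*)\le g\le g_1$, Lemma 5 therefore gives $E(g)\le-2bN$, and (11) gives $p(g)<1/2$.

It follows that $g_-(\rho_*)<g_*<g_+(\rho_*)$. ∎

## VI. EVOLUTION THROUGH THE BIFURCATION

### A. Monotonicity of the energy distribution

Call an operator *$J$-bounded* if it is a real linear combination of the $X_i$ and $\Pi_a$ with coefficients at most $J$ in modulus, plus any real constant. Appendix A shows that w.h.p., for all $J>0$ and all $J$-bounded $A$ and $B$,
$$
\|e^{uA}Be^{-uA}-B\|\le24J^2K^2|u|N\qquad\text{whenever }|u|\le\frac1{8JK^2}.\tag{14}
$$

**Lemma 7.** *Assume (14), and fix $J,\alpha>0$. Let $A(\mu)=A_0+\mu B$ with $B\ge0$, where $B$ and $A(\mu)$ are $J$-bounded for $0\le\mu\le1$. Let $\mu:[t',t'']\to[0,1]$ be nondecreasing and Lipschitz, and suppose that $A(\mu(t))$ commutes with $\mathcal H(\tau(t))$ for each $t$. If $U$ is the propagator from $t'$ to $t''$, then for every $\lambda$,*
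$$
\big\|\mathbf 1[A(\mu(t''))\le\lambda-\alpha N]\;U\;\mathbf 1[A(\mu(t'))\ge\lambda]\big\|\le e^{-cN},\qquad c=c(K,J,\alpha)>0 .
$$

*Proof.* For small $\theta>0$, Duhamel's formula, (14) and $B\ge0$ give
$$
\partial_\mu e^{-\theta A}=-e^{-\theta A/2}\Big(\int_{-\theta/2}^{\theta/2}e^{uA}Be^{-uA}\,du\Big)e^{-\theta A/2}\le6J^2K^2\theta^2N\,e^{-\theta A}.
$$
Here we used that the integral is Hermitian.

Since $A(\mu(t))$ commutes with the Hamiltonian, any solution of the Schrödinger equation satisfies
$$
\frac d{dt}\langle e^{-\theta A}\rangle=\dot\mu\,\langle\partial_\mu e^{-\theta A}\rangle .
$$
Start from a unit vector in the spectral subspace $A(\mu(t'))\ge\lambda$. Grönwall's inequality gives $\langle e^{-\theta A}\rangle\le\exp(6J^2K^2\theta^2N-\theta\lambda)$ at time $t''$. By Markov's inequality, the squared norm in the lemma is at most $\exp(6J^2K^2\theta^2N-\theta\alpha N)$. Take $\theta$ small enough. ∎

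### B. The metastable branch

*Proof of Theorem 2(d).* Let $\tau(t_1)=\tau_1$. For $t\le t_1$, apply Lemma 7 to
$$
A(\mu)=-2W+\mu g_1\mathcal P=-G(\mu g_1),\qquad\mu(t)=g(t)/g_1 .
$$
Since $W\Psi(0)=0$, we obtain $\|\mathbf 1[G(g(t))\ge bN]\Psi(t)\|\le e^{-cN}$. Together with (10), this shows that $\|P_0\Psi(t)\|\le2e^{-cN}$ for all $t\le t_1$.

By (12), the flux across the barrier satisfies
$$
\Big|\frac d{dt}\|P_+\Psi\|^2\Big|\le2N\|P_0\Psi\|^2 .
$$
Hence $\|P_+\Psi(t_1)\|^2\le Te^{-cN}$. Applying (11) to the component $P_-\Psi(t_1)$, we conclude that
$$
\big\|\mathbf 1[G(g_1)\le-bN]\,\Psi(t_1)\big\|^2\le(1+T)e^{-cN}.\tag{15}
$$
By (9), the range of this projector contains every eigenstate of $\mathcal H(\tau_1)$ within $(1-\tau_1)bN$ of the ground energy. ∎

### C. The final state

*Proof of Theorem 3.* Let $X'$ be the sum of the $X_i$ over the $N'$ variables that occur in clauses. The other qubits stay in $|+\rangle$. On that invariant subspace,
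$$
A_0:=g_1\mathcal H_P-X'=G(g_1)+g_1M-N'.\tag{16}
$$

We first show that the constant in (16) is positive and extensive. The function $(1-e^{-K\gamma})/\gamma$ decreases in $\gamma$ and is at most $K-K^2\gamma/2+K^3\gamma^2/6$. By (7), we may bound it by its value at $8(1+\varepsilon)/K^2$. This gives
$$
\frac{1-e^{-K\gamma}}\gamma\le K-4-4\varepsilon+\frac{13}K,\qquad\text{whereas}\qquad g_1\ge K-4-\varepsilon-\frac{536}K .
$$
The difference is at least $2\varepsilon$. By (2), w.h.p.
$$
g_1M-N'\ge\varepsilon\gamma N\ge4bN.\tag{17}
$$

Next, suppose that constants $L,r\ge0$ satisfy
$$
B:=X'+L\mathcal H_P+rN\ge0.\tag{18}
$$
For $\tau_1\le\tau\le1$, put
$$
A(\mu)=A_0+\mu B=(g_1+\mu L)\mathcal H_P-(1-\mu)X'+\mu rN,\qquad\mu=\frac{\tau-g_1(1-\tau)}{\tau+L(1-\tau)} .
$$
Then $\mu$ increases smoothly from 0 to 1. It satisfies $(g_1+\mu L)(1-\tau)=(1-\mu)\tau$, so $A(\mu)$ commutes with $\mathcal H(\tau)$. Combine (15) and (16) with Lemma 7 for $\alpha=b$. Except with probability $(1+T)e^{-cN}$, the measured value of $\mathcal H_P$ obeys
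$$
(g_1+L)\mathcal H_P+rN\ge g_1M-N'-2bN.\tag{19}
$$

We use two choices of $(L,r)$. The choice $(0,1)$ plainly satisfies (18). For it, (19) gives
$$
M-\mathcal H_P\le\frac{(2+2b)N}{g_1}\le\frac{3N}K .
$$

For the second choice, assign each variable that occurs in the instance to one clause containing it. Write $X'=\sum_aB_a$ accordingly. Then $\|B_a\|\le K$. Also $\Pi_aB_a\Pi_a=0$, because one flip always violates a satisfied clause. For a unit vector $\psi$ with $y=\|(1-\Pi_a)\psi\|$,
$$
\langle\psi|B_a|\psi\rangle\ge-2Ky-Ky^2\ge-b-(K+K^2/b)\,y^2 .
$$
Summing over $a$ proves (18) with $L=K+K^2/b$ and $r=b$. Now (17) and (19) give $\mathcal H_P\ge bN/(g_1+L)$. ∎

## VII. THE ALGORITHM BELOW PERCOLATION

*Proof of Theorem 1.* W.h.p. the clauses are distinct. For $\gamma<\gamma_p$, w.h.p. every component of the hypergraph has at most $n=O(\ln N)$ variables, and its incidence graph has at most one cycle [18, 19]. In particular, it has at most $n$ clauses.

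Each such component is satisfiable. Set the variables on the cycle, or one root variable, to 0, and proceed outward. When a clause is reached, it has an unassigned variable and at most one variable equal to 1, so it can be satisfied.

The Hamiltonian is a sum over components, and they evolve independently.

(a) Let $\phi>0$ be the ground state of $g\mathcal H_P-\sum_iX_i$ on one component. Its eigenvalue is at least $-n$, and $\mathcal H_P\le n$. The eigenvalue equation therefore gives
$$
\sum_{y\sim x}\phi(y)\le(1+g)\,n\,\phi(x),
$$
where $y\sim x$ means Hamming distance one. Iterating gives $d!\,\phi(y)\le[(1+g)n]^d\phi(x)$ when $x$ and $y$ are at distance $d$. Since $n^d/d!\le e^n$,
$$
\frac{\max\phi}{\min\phi}\le[e(1+g)]^n=\Big(\frac e{1-\tau}\Big)^n .
$$

Writing trial states as $f\phi$ shows that the gap equals
$$
\inf_{f\ \text{nonconstant}}\ \frac{\sum_{\{x,y\}:\,x\sim y}\phi(x)\phi(y)\,[f(x)-f(y)]^2}{\min_{\kappa}\sum_x\phi(x)^2\,[f(x)-\kappa]^2}.
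$$
The hypercube Laplacian has gap 2, so this is at least $2(\min\phi/\max\phi)^2$. Restoring the factor $1-\tau$ and minimizing over components gives
$$
\Delta(\tau)\ge\Big(\frac{1-\tau}e\Big)^{2n+1}.\tag{20}
$$

(b) We use the following case of Theorem 3 of [20]. Let $H(\tau)$ be affine in $\tau$ on an interval of length at most one, with $\|dH/d\tau\|\le h$, and let $d\tau/dt=1/T$. Suppose that a band of at most $k$ eigenvalues stays at distance at least $\Delta_0$ from the rest of the spectrum, where $h\ge1\ge\Delta_0$. Then a state starting in the band leaves it with amplitude at most $9k^{3/2}h^2/(T\Delta_0^3)$.

Apply this to one component, with $h=2n$, on two intervals.

On $0\le\tau\le1-1/(4n)$, take the band to be the ground state. By (20), we may use $\Delta_0=(4en)^{-2n-1}$.

On the remaining interval the field term has norm at most $1/4$. The spectrum thus lies in $[-1/4,1/4]\cup[1/2,\infty)$. Take the lower part as the band, with $k\le2^n$ and $\Delta_0=1/4$. It contains the ground state, and at $\tau=1$ it is spanned by the solutions.

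The total error amplitude for a component is at most $e^{O(n\ln n)}/T$. A union bound over at most $N$ components completes the proof. ∎

The proof of (20) also applies to any instance with $\gamma\le1$, taking $n=N$. The gap in Theorem 2(a) is therefore $e^{-\Theta(N)}$.

## VIII. CONCLUSION

For positive 1-in-$K$ SAT with large $K$, the global bifurcation predicted in [2] does occur, and its threshold is $K^{-2}+\Theta(K^{-3})$. It is caused by the cycles of the giant component and appears far inside the region where the problem is classically easy. For $\gamma\le1/(150K)$, its position along the evolution is set by the densest set of clauses.

Several questions remain open.

- The constant $K_0$ is large and has not been optimized. Theorems 2 and 3 do not cover Exact Cover or the values $K\le10$ tabulated in [2]. We have not treated $K$-NAE-SAT, the other model of that paper.
- Between the densities of Theorems 2 and 3, an evolution of subexponential duration leaves the ground state, but it might still end in a solution. The threshold for finding a solution is therefore determined only up to a factor $8+O(1/K)$.
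- Below percolation our running time is $N^{O(\ln\ln N)}$. We do not know whether polynomial time suffices.
- The lower bounds concern the uniform driver, the cost that counts violated clauses, and monotone schedules on the original instance. They do not address other drivers or penalties, non-monotone schedules, or evolution on the trimmed core of [2].

## APPENDIX A: NESTED COMMUTATORS ON THE RANDOM HYPERGRAPH

We prove (14) for $\gamma\le1$. The degrees are unbounded, so we estimate the commutator expansion on average over the instance.

Call the $N+M$ operators $X_i$ and $\Pi_a$ *terms*, with supports $\{i\}$ and $a$. A *chain* of length $k$ is a sequence of terms $(h_0,\dots,h_k)$ in which each support after the first meets the union of the earlier ones. Let $n_k(h)$ count the chains of length $k$ starting at $h$, and put $Z_k=\sum_hn_k(h)$.

Fix the labels of the first $l$ terms of a chain, and condition on the clauses among them. Their supports contain at most $Kl$ variables. The next term is one of at most $Kl$ fields, one of at most $l$ clauses already used, or a new clause. A new clause is independent of the conditioning and meets those variables with probability at most $K^2l/N$. The expected number of extensions is thus at most $(K+1+K^2)l\le2K^2l$. Consequently
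$$
\mathbb E\,n_k(h)\le(2K^2)^k\,k!\,.
$$

Consider
$$
\Sigma=\frac1N\sum_{k\ge1}\frac{Z_k}{(4K^2)^k\,k!}.
$$
Its $k$th summand has mean at most $2^{1-k}$. For fixed $k$, the number $n_k(h)$ depends only on a neighborhood of bounded radius. Its second moment is bounded uniformly in $N$, since concatenating two chains gives $n_k(h)^2\le n_{2k}(h)$.

By local convergence, the $k$th summand converges in probability to a constant that is at most $2^{1-k}$. The tails of the series are uniformly small in mean. Hence $\Sigma$ converges in probability to a constant that is at most 2, and w.h.p. $\Sigma\le3$.

A nested commutator of terms vanishes unless they form a chain. For $J$-bounded $A$ and $B$, this gives $\|\mathrm{ad}_A^kB\|\le J(2J)^kZ_k$ for $k\ge1$. If $v=8JK^2|u|\le1$, then
$$
\|e^{uA}Be^{-uA}-B\|\le J\sum_{k\ge1}\frac{v^kZ_k}{(4K^2)^k\,k!}\le3JvN .
$$
This is (14). ∎

## APPENDIX B: A CLASSICAL ALGORITHM

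*Proof of Proposition 4.* In the stated range,
$$
(1-e^{-K\gamma})^K\le\exp(-Ke^{-K\gamma})\le K^{-20}.
$$
By (2), w.h.p. there are at most $2K^{-20}N$ enclosed clauses. By Lemma 1(ii) with $\varepsilon=1/3$, w.h.p.
$$
\omega(S)\le\tfrac43|S|\qquad\text{whenever }|S|\le K^{-12}N.\tag{21}
$$

Let $\mathcal E$ be any nonempty set of enclosed clauses, and put $V=V(\mathcal E)$. Call a clause of the instance *active* if it contains at least two variables of $V$. Every clause of $\mathcal E$ is active. We claim that some $v\in V$ lies in only one active clause.

Suppose not. Add to $\mathcal E$ at most one active clause for each $v\in V$, to obtain a set $S$ with $d_S(v)\ge2$ for all $v\in V$. Let $r$ be the number of clauses added, so that $|S|=|\mathcal E|+r\le(K+1)|\mathcal E|\le K^{-12}N$. Put $I=\sum_{v\in V}d_S(v)$. Then
$$
I\ge K|\mathcal E|+2r,\qquad\omega(S)\ge I-|V|.
$$
The bound $|V|\le K|\mathcal E|$ gives $\omega(S)\ge2r$. The bound $|V|\le I/2$ gives $\omega(S)\ge r+K|\mathcal E|/2$. Averaging the two yields $\omega(S)\ge\frac32|S|$, which contradicts (21). This proves the claim.

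We now construct recursively a set $U\subseteq V(\mathcal E)$ that meets each clause of $\mathcal E$ exactly once and every clause of the instance at most once. For empty $\mathcal E$, take $U=\emptyset$. Otherwise take $v$ as in the claim, let $a\in\mathcal E$ be its active clause, and construct $U$ for $\mathcal E\setminus\{a\}$.

If $U$ meets $a$, we are done. If it does not, add $v$ to $U$. This creates no conflict: a clause containing both $v$ and an earlier element of $U$ would be active, and hence would be $a$.

Apply the construction to the set of all enclosed clauses, and set the variables of $U$ to 1. Every clause that misses $U$ has a variable of degree one. Set one such variable to 1 in each of these clauses, and set all remaining variables to 0. Every clause is now satisfied, and each step takes polynomial time. ∎
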